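# On the Price of Determinism in "Threshold Accepting" on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold Accepting (TA) replaces the random acceptance rule of Simulated Annealing (SA) by thresholds fixed in advance. Althöfer and Koschnick showed that on a single instance nothing is lost. We ask what is lost when the same thresholds must serve all instances that SA solves quickly. For single-bit flips on $\{0,1\}^m$, with success meaning a visit to an optimum, we determine the exponent of the worst-case loss. For every $\varepsilon>0$, all large $m$ and every threshold sequence, there is a cost function which SA minimizes in $m^{O(1/\varepsilon)}$ steps while TA needs $2^{(1-\varepsilon)m/2}$. Conversely, all functions solved by a given temperature sequence of length $L$ are solved by one threshold sequence of length $2^{m/2}\,\mathrm{poly}(m,L)$. If the sequence is drawn from a list of $M\le 2^m$ sequences, $\sqrt{2^m/M}$ takes the place of $2^{m/2}$. For integer costs given by small circuits, and SA at temperature $1/\ln 2$, the loss is only polynomial. An efficiently computable sequence achieves this if and only if $\mathrm{DTIME}(2^{O(n)})$ requires circuits of exponential size.

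## 1. Introduction

Let $C$ be a real cost function on the vertices of a finite graph, and let $\mathscr R_{\rm opt}$ be the set of vertices where $C$ is minimal. A local search method repeatedly proposes a random neighbor of its current vertex and decides from the cost increase $\Delta$ whether to move there. At time $k$, *Simulated Annealing* (SA) [10] moves with probability $\min\{1,\exp(-\Delta/c_k)\}$, where $c_k>0$ is the temperature. *Threshold Accepting* (TA) moves exactly when $\Delta\le T_k$, where $(T_k)$ is a prescribed sequence of nonnegative thresholds.

TA is due to Dueck and Scheuer [5] and to Moscato and Fontanari [11], whose experiments suggested that the randomness in the acceptance rule is dispensable. Theory has supported this view. Althöfer and Koschnick [3] observed that SA is a convex combination of TA algorithms, so that on each instance some threshold sequence does at least as well as a given temperature sequence. A related result is in [7]. Franz, Hoffmann and Salamon [6] showed that threshold rules are optimal within a large class of acceptance rules, for objectives linear in the state probabilities.

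In these results the thresholds depend on the instance. The argument extends to the average over a fixed distribution of instances, the setting in which [4] studies the learning of schedules. It does not extend without loss to a guarantee for *every* member of a family. For $r$ instances the proof in [3] multiplies the error probability by $r$, and its authors remark that their common sequence may be much longer than that of SA. Deterministic driving sequences are also known to give correct long-run averages for the Metropolis algorithm [14], but this says nothing about the time needed to find an optimum.

This leaves the following question, which we have not found in the literature. *If one temperature sequence solves a whole family of instances, how long must a threshold sequence be that does the same?* Since TA still proposes its neighbors at random, one might expect that this randomness makes up for the missing one. We show that it does not, and we determine the exponent of the loss for single-bit flips on the hypercube.

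Some of our tools are borrowed. Fixing random choices by a union bound goes back to Adleman [1] and Newman [12]. Long paths in the cube were used as test functions by Horn, Goldberg and Deb [8]. Aldous [2] used random paths, and a balance between sampling and descent, to obtain the exponent $1/2$ for a different problem, the number of queries needed to find a local minimum. Our last theorem uses the generator of Impagliazzo and Wigderson [9] and follows the pattern of the equivalences between hardness and pseudorandomness in [13].

The results are stated in Section 2 and proved in Section 3. Section 4 discusses their scope.

## 2. The Model and the Results

The configurations are the points of $\{0,1\}^m$, and $|y|$ is the number of ones in $y$. The start $X(0)$ is uniformly distributed. Step $k$ leads from $X(k)$ to $X(k+1)$: a uniformly random coordinate is proposed, and it is flipped if the acceptance rule allows. We call the process the *walker* and put
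$$\sigma=\min\{k: X(k)\in\mathscr R_{\rm opt}\}.$$
Thresholds lie in $[0,\infty]$. For costs in $[0,a]$ the value $\infty$ may be replaced by $a$. A temperature sequence $(c_k)_{k=0}^{L-1}$ *solves* $C$ if SA with this sequence has $\Pr\{\sigma\le L\}\ge\frac12$. No sequence is required to be monotone.

The convex hull observation of [3] can be put as follows.

**Fact 2.1.** SA is TA with the random thresholds $T_k=-c_k\ln U_k$, where the $U_k$ are independent and uniform on $(0,1]$.

**Result** (Althöfer and Koschnick [3], proof of Proposition 2.4). Suppose that a temperature sequence of length $L$ gives $\Pr\{X(L)\in\mathscr R_{\rm opt}\}\ge1-\varepsilon/r$ on each of $r$ instances. Then some threshold sequence of length $L$ gives $\Pr\{X(L)\in\mathscr R_{\rm opt}\}\ge1-\varepsilon$ on each of them.

For large families the situation is different. We allow a list of $M$ threshold sequences; ordinary TA is the case $M=1$.

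**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are an integer $d=O(1/\varepsilon)$ and a number $\alpha>0$ such that the following holds for all large $m$. Let $M$ threshold sequences of length $K$ be given, where*
$$MK^2\le 2^{(1-\varepsilon)m}.$$
*Then there is a function $C:\{0,1\}^m\to\{0,1,\dots,m^d\}$ such that*

(i) *SA at the constant temperature $1/\ln2$ has $\Pr\{X(m^d)\in\mathscr R_{\rm opt}\}\ge1-2^{-\alpha m}$;*

(ii) *TA with any of the given sequences has $\Pr\{\sigma\le K\}\le2^{-\alpha m}$.*

The costs are polynomially bounded integers. So TA does not fail because the cost differences are too fine for its thresholds, as it does in the three-point example at the end of Section 2 of [3].

The relation between $M$ and $K$ is best possible, apart from $\varepsilon$.

**Theorem 2.** *Let $m\ge4$, $1\le M\le2^m$, $\varepsilon\in(0,1)$, and let a temperature sequence of length $L$ be given. There are $M$ threshold sequences of length*
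$$K=O\big(m^3L^5\varepsilon^{-1}\sqrt{2^m/M}\,\big)$$
*with the following property. For every $C:\{0,1\}^m\to\mathbb R$ solved by the temperature sequence, TA with a uniformly chosen member of the list has $\Pr\{\sigma\le K\}\ge1-\varepsilon$.*

Thus, if $\beta m$ random bits are spent on the thresholds, $0\le\beta\le1$, the worst-case time exponent against polynomial-time SA is $(1-\beta)/2$. The proofs also give the dependence on the number of instances.

**Corollary.** (a) *Let $m\ge 4$ and $\varepsilon\in(0,1)$. If a temperature sequence of length $L$ solves $r$ given functions on $\{0,1\}^m$, then one threshold sequence of length $K=O(m^2L^4\log(2r/\varepsilon))$ gives $\Pr\{\sigma\le K\}\ge1-\varepsilon$ on each of them.*

(b) *In the setting of Theorem 1, let $K\le2^{(1-\varepsilon)m/2}$. There is a family of at most $2^K$ functions, all satisfying* (i), *such that every threshold sequence of length $K$ satisfies* (ii) *on one of them.*

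In this range a family of $r$ functions therefore costs $\log r$ steps in the worst case, up to a factor polynomial in $m$ and $L$.

The sequences of [3] are not constructed explicitly, and neither are ours. If the speed of SA is to be kept, there is a reason for this. Call an infinite sequence of thresholds in $\{0,1,2,\dots,\infty\}$ *universal* if there is a constant $a$ with the following property. Whenever $4\le m\le N$, the function $C:\{0,1\}^m\to\{0,1,2,\dots\}$ is computed in binary by a Boolean circuit of size at most $N$, and $N$ steps at temperature $1/\ln2$ solve $C$, then TA has $\Pr\{\sigma\le N^a\}\ge\frac12$. Call the sequence *explicit* if $T_0,\dots,T_k$ can be computed in time polynomial in $k$.

**Theorem 3.** *Universal sequences exist. An explicit universal sequence exists if and only if*

(H) *some language decidable in time $2^{O(n)}$ requires circuits of size $2^{\Omega(n)}$ for all large input lengths $n$.*

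By [9], (H) implies $\mathrm P=\mathrm{BPP}$.

## 3. The Proofs

*Proof of Theorem 1.* The cost function will contain a long downhill track in the shape of a binary tree. The walker descends it at nearly constant speed, so its depth serves as a clock. At a fork it can take branch 1 only if a rare large threshold has occurred shortly before. The leaf it reaches thus records the times of such thresholds. Under SA this record is widely spread. Under a fixed sequence only few records occur, and we put the optima at the other leaves. The main work is to show that very large thresholds, which let the walker leave the track, cannot falsify the record.

Throughout, $m$ is large in terms of $\varepsilon$. A probability is *negligible* if it is at most $2^{-\alpha m}$ for some $\alpha=\alpha(\varepsilon)>0$. Put
$$\delta=\varepsilon/10,\quad b=\lceil20/\delta\rceil,\quad d=2b+12,\quad \gamma=\lceil\delta m\rceil,\quad n=m-\gamma-5,\quad \rho=2^{-\delta m}/K,$$
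$$\ell=m^{b+2},\quad\lambda=m^{b+6},\quad t=\lceil\log_2(\lambda m^b)\rceil,\quad q=2^{-t},\quad L_0=2(\ell+1)m^2\lambda .$$
Let $s$ be the least integer with $m^{bs}\ge MK2^{2\delta m}$. Then $m^{b(s-1)}<2^m$, and
$$K\le2^{m/2},\qquad s\le m,\qquad t<m,\qquad m^{16s}\le2^{\delta m},\qquad \tfrac12m^{-b}\le\lambda q\le m^{-b}.\tag{3.1}$$

**The tree.** Let $\Omega$ be the set of binary words of length at most $\ell$ in which no proper prefix contains $s$ ones. Write $j(\omega)$ for the number of ones in $\omega$, and put
$$w(\omega)=(2m^{1-b})^{j(\omega)}.$$
For each $\omega\in\Omega$ take a path with $\lambda$ edges, the *corridor* $\omega$. Form a rooted tree by letting the corridors of the children $\omega0$ and $\omega1$ begin where $\omega$ ends. The edges of this tree are called *segments*, and $e_0$ is the segment at the root. Two segments *touch* if they are equal or have a common end. By (3.1) and the choice of $s$, the number of segments is at most
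$$\lambda(\ell+1)^{s+1}\le MK2^{3\delta m}.$$

Each node $u$ will get an *address* $\phi(u)\in\{0,1\}^n$, with address $0$ for the root. For a segment $e$ from $u$ to its child $v$, let $P_e$ be the shortest path from $\phi(u)$ to $\phi(v)$ that corrects the coordinates from left to right. Let $V_e$ be the set of points within distance 2 of $P_e$.

For $x\in\{0,1\}^n$, an *$x$-orbit* is an orbit in $\{0,1\}^n$ of the group of coordinate permutations that fix $x$. There are at most $m^2$ of them, and the $0$-orbits are the layers of constant weight. A segment $e$ is *bad* if, for some $x$ within distance 3 of $P_e$, the set
$$\bigcup\{V_{e'}: e'\ne e_0,\ e'\text{ does not touch }e\}$$
covers more than a fraction $\rho$ of some $x$-orbit. A word is bad if its corridor contains a bad segment. All other segments and words are *good*.

**Lemma 3.1.** *The addresses can be chosen so that*

(A1) *the empty word is good;*

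(A2) *$\bigcup_{e\ne e_0}V_e$ covers at most a fraction $\rho$ of each layer;*

(A3) *the sum of $w(\omega)$ over all words $\omega$ with a bad child is at most $2^{-\delta m}$.*

*Proof.* Choose the addresses other than that of the root uniformly and 4-wise independently. For $e'\ne e_0$, the path $P_{e'}$ consists of $n+1$ uniformly distributed points, with repetitions. These are independent of $P_e$ if $e'$ does not touch $e$. So, given $P_e$, a fixed point lies in the union displayed above with probability at most
$$MK2^{3\delta m}\cdot m^32^{-n}\le MK2^{5\delta m-m}\le2^{-4\delta m}\rho .$$
There are at most $m^4$ points $x$ to consider. By Markov's inequality, $e$ is bad with probability at most $m^62^{-4\delta m}$. Hence (A1) fails with negligible probability, and the same computation applies to (A2). Finally,
$$\sum_{\omega\in\Omega}w(\omega)\le(\ell+1)\sum_{j\le s}(2m^{1-b}\ell)^j\le(\ell+1)(s+1)(2m^3)^s\le2^{\delta m}.$$
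So the sum in (A3) has mean at most $2\lambda m^62^{-3\delta m}\le2^{-2\delta m}$, and (A3) also fails with negligible probability. □

Fix such addresses and prune the tree. Keep the empty word. If $\omega$ is kept and has two good children, keep both; otherwise keep neither. From now on only kept words and their segments are considered. A kept word with $s$ ones is *complete*. Since $\{x\}$ is an $x$-orbit and $\rho<1$,
$$V_e\cap V_{e'}=\varnothing\quad\text{unless $e$ and $e'$ touch.}\tag{3.2}$$

**The spine.** The points $000,010,110,111,101,001$ form an induced hexagon in the 3-cube. Give each segment $e$ a color $\kappa(e)\in\{000,110,101\}$, so that distinct touching segments have different colors and $\kappa(e_0)=000$. The *spine* is the following subset of $\{0,1\}^{3+n}$. Each segment $e$ contributes the vertices $(\kappa(e),x)$ with $x\in P_e$. If $e$ begins at a node $u$ other than the root, it also contributes a *link* $(\kappa',\phi(u))$. Here $\kappa'$ lies on the hexagon between $\kappa(e)$ and the color of the preceding segment.

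There are no coincidences or adjacencies other than the intended ones. To see this, regard a link as attached to both segments that it joins. Two equal or adjacent vertices are then attached to segments of the same color whose paths are at distance at most 1. By (3.2) these segments touch, so they are equal. For two links this applies to both colors, so the links are the same.

The spine is therefore an induced tree with root $0$. Let $h(v)$ be the depth of its vertex $v$. Each corridor has become a path with at least $\lambda$ and at most $m\lambda$ vertices.

**The track.** Let $F(p)=00,10,11,01$ for $p\equiv0,1,2,3\pmod4$. Over a spine vertex $v$ in a corridor $\omega$ with $j=j(\omega)$ we place the *track points* $\xi=(F(p),v)$ with the *levels*
$$p=2j\ \ (\textit{upper lane}),\qquad p=2j+1\ \ (\textit{ridge}),\qquad p=2j+2\ \ (\textit{lower lane}).$$
The lower lane is omitted over the first vertex of each corridor. Put
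$$H(\xi)=-m\big(h(v)+\lfloor p/2\rfloor\big)+\begin{cases}t&p\text{ odd},\\0&p\text{ even}.\end{cases}$$

Write a configuration as $(g,\xi)$, with a *guard* $g\in\{0,1\}^\gamma$ and $\xi\in\{0,1\}^{5+n}$. The last $n$ bits form its *address part*. The configuration is *on the track* if $g=0$ and $\xi$ is a track point. Let $D=m^{d-1}$, so that $H\ge-D$. Define $C_0$ by the first line that applies:
$$C_0(g,\xi)=\begin{cases}H(\xi)&\text{on the track},\\ m|g|&\xi=0,\\ m(m+|\xi|)&|\xi|=1\text{ or }g=0\text{ or }|g|>6,\\ H(\xi)+m&|g|=1\text{ and }\xi\text{ is a track point},\\ -D&\text{otherwise.}\end{cases}$$
The *goals* of a complete word are the three configurations on the track over the last vertex of its corridor. The next fact is read off from the definitions.

**Fact 3.2.** From a configuration on the track, the only moves with cost increase less than $m$ are the following, and they stay on the track:

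- an *advance* to the same level over a child of the present spine vertex (increase $-m$);
- a *climb* from the upper lane to the ridge (increase $t$);
- a *return* from the ridge to the upper lane, by flipping the first bit of $\xi$ (increase $-t$);
- a *drop* from the ridge to the lower lane, where that lane exists (increase $-m-t$).

Exactly one advance is available, except over a leaf of the spine. At the end of a corridor $\omega$ with kept children, the upper lane and the ridge continue as those of $\omega0$, and the lower lane continues as the upper lane of $\omega1$.

By *truncated SA* we mean SA at temperature $1/\ln2$, modified to reject all increases of $m$ or more. It can be coupled to agree with SA for $m^d$ steps, except with probability $m^d2^{-m}$.

**Lemma 3.3.** *Let $\mathscr B$ be a set of at most $MKm^{12s}$ complete words. Except with negligible probability, truncated SA on $C_0$ reaches a goal of a word outside $\mathscr B$ by time $m^d$.*

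*Proof.* We may assume that every coordinate is proposed in the first $m^2$ steps, and again in the next $m^2$. While $|g|>6$ and $\xi\ne0$, all guard flips are accepted, and a bit of $\xi$ is flipped exactly when it is proposed and equals 1. A freely moving guard is uniformly distributed at each time, so it reaches weight at most 6 within $m^2$ steps only with negligible probability. Hence the walker reaches $\xi=0$ by time $m^2$. After that, until $g=0$, the only accepted moves remove ones from $g$. So it reaches the configuration $0$, the beginning of the track, by time $2m^2$.

From then on it advances with probability $1/m$ in each step, until it is over the last vertex of some leaf corridor $\omega^*$. All depths are less than $(\ell+1)m\lambda$. So this takes at most $L_0\le m^d-2m^2$ steps, except with negligible probability.

The walker spends on average at most $m$ steps over a given non-leaf vertex, and each is a climb with probability at most $q/m$. After a climb, it makes $i$ advances on the ridge with probability at most $2^{-i}$, because a return is as likely as an advance. So, starting from any track point of even level, the next drop occurs over a given non-leaf vertex with probability at most $\sum_{i\ge0}q2^{-i}=2q$. It occurs in a given non-leaf corridor with probability at most $2m\lambda q\le2m^{1-b}$. The strong Markov property at the successive drops gives
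$$\Pr\{\omega^*=\omega\}\le w(\omega).\tag{3.3}$$

Now consider a vertex of a non-leaf corridor other than its first. A walker arriving there outside the lower lane drops there with probability at least $\frac q{1+q}\cdot\frac13\ge q/6$. So each letter of $\omega^*$ is 1 with conditional probability at least $1-(1-q/6)^{\lambda-1}\ge m^{-b}/20$. Since $\ell m^{-b}=m^2$ and $s\le m$, the probability that $\omega^*$ has length $\ell$ and fewer than $s$ ones is negligible. By (3.3) and (A3), so is the probability that $\omega^*$ has a bad child. In all other cases $\omega^*$ is complete. Finally,
$$\Pr\{\omega^*\in\mathscr B\}\le MKm^{12s}(2m^{1-b})^s\le m^{14s}2^{-2\delta m}\le2^{-\delta m}.\qquad\square$$

**Lemma 3.4.** *For every threshold sequence of length $K$ there is a set of at most $Km^{12s}$ complete words such that, except with negligible probability, TA on $C_0$ visits no goal of any other word up to time $K$. The set depends on the sequence only through $\{k:T_k\ge t\}$.*

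*Proof.* Extend the sequence by zeros. We establish events (E1)–(E5), each failing with negligible probability, and draw deterministic conclusions from them.

*Step 1: the walker finds no shortcuts.* A configuration with address part $x$ is *near* the segment $e$ if $x\in V_e$ and, in case $e\ne e_0$, also $|g|\le2$. By (3.2) it is near at most three segments. It is *remote* if it is near none.

(E1) At the first time up to $K$ at which the walker is not remote, it is near $e_0$. Moreover, let $k<k'\le K$, let $X(k)$ be near $e$ and $X(k')$ near $e'\ne e_0$, and let all configurations in between be remote. Then $k'-k\le m^2$, and $e'$ touches $e$.

To prove this, let $\bar C(g,\xi)$ be $m(m+|\xi|)$ if $g=0$ or $|g|>6$, and $-D$ otherwise. Then $C_0=\bar C$ at all remote configurations and their neighbors. So steps from remote configurations are steps of TA on $\bar C$, which we call the *background chain*. Its transition probabilities are invariant under permutations of the address coordinates. This has two consequences.

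First, if the background chain starts with address part $x$, then at each later time the law of its address part is constant on $x$-orbits. In (E1) the address part of $X(k+1)$ is within distance 3 of $P_e$, and $e$ is good. So for fixed $k$ and $k'$, a passage to a segment $e'\neq e_0$ not touching $e$ has probability at most $3\rho$. Likewise, by (A2) and the uniform start, the first assertion of (E1) fails at a given time with probability at most $\rho$.

Second, $m^2$ steps after any start, the address part of the background chain lies in $\bigcup_{e\ne e_0}V_e$ with probability at most $\rho+me^{-m}$. Indeed, run a second copy whose initial address part has been permuted at random. By (A2) the probability for this copy is at most $\rho$. Pair each coordinate where the copies read $(1,0)$ with one where they read $(0,1)$. When the first copy proposes a paired coordinate, let the second propose its partner. Otherwise let both propose the same coordinate. The two cost increases are equal. If a paired move is accepted, the copies agree on both coordinates and the pair is dissolved. Changing an address bit from 1 to 0 is always accepted, so a pair survives $m^2$ steps with probability at most $e^{-m}$.

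Use the first bound for $k'-k\le m^2$, and otherwise the second, from time $k'-m^2$. Then (E1) fails with probability at most $(K+1)\big((3m^2+2)\rho+me^{-m}\big)$, which is negligible.

A *run* is an interval $[k_0,k_1]\subset[1,K]$ such that the walker is near $e_0$ at time $k_0-1$, is not near $e_0$ at any time of the interval, and is on the track at time $k_1$. By (E1) and (3.2), every visit to a goal up to time $K$ ends a run, and no run contains $m^2$ consecutive remote times.

*Step 2: a run has few irregular steps.* Step $k$ is *tame* if $X(k)$ is on the track and $T_k<m$. Otherwise it is *wild*. Fact 3.2 governs the tame steps. Call $k$ *fatal* if, among $X(k),\dots,X(k+2m^2)$, one is near $e_0$ or $m^2$ consecutive ones are remote.

We claim that, given the past, a wild step is fatal with probability at least $\frac12(\delta/2)^6$. As long as the walker is not near $e_0$ we have $|\xi|\ge3$. Then every proposal raising $|g|$ from a value in $\{1,\dots,5\}$ is accepted. In a wild step, so is every proposal raising $|g|$ from 0. Hence $|g|\ge6$ is reached within six steps with probability at least $(\delta/2)^6$. For $3\le|g|\le5$, the weight $|g|$ rises with probability at least $(\gamma-5)/m$ and falls with probability at most $5/m$. By the gambler's ruin estimate, it passes from 5 to 2 before returning to 6 with probability at most $(5/(\gamma-5))^3=O(m^{-3})$. In $m^2$ steps there are at most $m^2$ such attempts. A configuration with $|g|\ge3$ is remote or near $e_0$, so the claim follows.

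For a given $k_0$, select the first wild step at or after $k_0$, then the first one at least $2m^2$ steps later, and so on. The claim and a union bound give:

(E2) For every $k_0\le K$, if $m^2$ steps can be selected in this way, then one of the first $m^2$ is fatal.

A run starting at $k_0$ ends less than $2m^2$ steps after a fatal selected step. So it contains at most $W=2m^4$ wild steps.

Let $k<k'$ be successive times of a run at which the walker is on the track, with step $k$ wild. Then all steps $k,\dots,k'-1$ are wild. By (E1), the two spine vertices lie in the first and last members of a chain of at most $k'-k+1$ successively touching segments. Their distance in the spine is thus at most $(k'-k+1)m\le2m(k'-k)$. We call this displacement a *jump*. In the same way, at the first time $k'$ of the run on the track, the depth is at most $(k'-k_0+2)m$; we count this as a jump from the root. Altogether,
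$$\text{the jumps of a run have total length at most }5m^5.\tag{3.4}$$

Tame steps never lead towards the root, and $5m^5<\lambda-1$. So once a run has been on the track over a leaf, all its later positions on the track lie in the same corridor. It therefore suffices to consider runs that end at a goal of some word $\omega$ and are not on the track over any leaf before. Fix such a run.

*Step 3: depth measures time.* At each time designate the coordinate of the available advance, or coordinate 1 if there is none. The events that the designated coordinate is proposed are independent, with probability $1/m$ each. Hoeffding's inequality gives the following, with failure probability at most $2(K+1)L_0e^{-2m}$.

(E3) For all $k_0\le K$ and $i\le L_0$, the number of these events in $[k_0,k_0+i)$ is within $\sqrt{mL_0}=o(\lambda)$ of $i/m$.

In the tame steps of our run, these events are exactly the advances. If the run were longer than $L_0$, then by (3.4) its final depth would be at least $2(\ell+1)m\lambda-o(\lambda)$, which is impossible. So whenever $X(k)$ is on the track during the run, its depth $h_k$ satisfies
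$$\big|h_k-(k-k_0)/m\big|\le\lambda/2.\tag{3.5}$$

*Step 4: a run meets few cells with large thresholds.* For $i\ge0$, *cell* $i$ is the time interval $[k_0+im\lambda,\,k_0+(i+1)m\lambda)$. A time or step $k$ is *marked* if $T_k\ge t$. A cell is marked if it contains a marked time or is cell 0. A time is *special* if its step is wild or the walker is on a lower lane.

If $k$ is marked, then one of $k,\dots,k+3$ is special with conditional probability at least $m^{-3}$. Indeed, if $k$ is not special, the walker is on an upper lane or a ridge. At most a climb, an advance and a drop take it to the lower lane, and these moves are accepted when proposed.

If there are at least $m^{11}$ marked cells, apply this to the first marked time in the second, fourth, sixth, … of the first $m^{11}$ marked cells. Chernoff's bound gives:

(E4) For every $k_0\le K$ with at least $m^{11}$ marked cells, at least $m^8/4$ cells up to and including the successor of the $m^{11}$th marked cell contain a special time.

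On the other hand, the times of our run on the track fall into at most $W+1$ stretches of tame steps. In one stretch the walker uses the lower lanes of at most $s+1$ corridors, since leaving a lower lane adds a one to the word. By (3.5), the times spent in one corridor meet at most $m+3$ cells. So the special times of the run meet at most
$$(W+1)+(W+1)(s+1)(m+3)\le m^7$$
cells. Comparing with (E4), we conclude that
$$\text{every marked cell that meets the run is among the first }m^{11}+1\text{ marked cells.}\tag{3.6}$$

*Step 5: each one of $\omega$ belongs to a marked cell.* The last event fails with probability at most $Ke^{-m}$.

(E5) The first bit of $\xi$ is proposed at least once in any $m^2$ consecutive steps before time $K$.

Let $\omega'1$ be a prefix of $\omega$. Let $k'$ be the first time of the run at which the walker is on the track in a corridor whose word begins with $\omega'1$. Let $k\in[k_0,k']$ be minimal such that the steps $k,\dots,k'-1$ are all tame and unmarked. Then $X(k)$ is on the track.

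We claim that $h_k$ is within $6m^5$ of the depth of some vertex of corridor $\omega'$. If $k=k'$, this follows from (3.4). Otherwise $X(k)$ lies in corridor $\omega'$, where there is nothing to prove, or in an earlier corridor. No climb occurs between $k$ and $k'$. So a walker on an upper lane stays on upper lanes and takes only branches 0, and a lower lane leads into an upper lane. To reach $\omega'1$ from an earlier corridor, the walker must therefore stay on the ridge from time $k$ until it enters $\omega'$. By (E5) this takes at most $m^2$ steps, which proves the claim.

By the minimality of $k$, either $k=k_0$, or step $k-1$ is marked or wild. A maximal block of wild steps in the run begins at $k_0$, or on the track with a threshold of at least $m>t$. So in every case some time of the run in $[k-W,k]$ lies in a marked cell, say cell $i$. By (3.5) and the claim,
$$\text{corridor }\omega'\text{ has a vertex with depth in }[(i-1)\lambda,(i+2)\lambda].\tag{3.7}$$

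For fixed $k_0$, count the complete words in which every prefix $\omega'1$ satisfies (3.7) for one of the first $m^{11}+1$ marked cells $i$. Once the word is known up to and including the previous one, the candidates for $\omega'$ are consecutive corridors along a single path. Each has at least $\lambda$ vertices, so at most four satisfy (3.7) for a given $i$. The count is thus at most $(4m^{11}+4)^s\le m^{12s}$. By (3.6), the union of these sets of words over $1\le k_0\le K$ has the required properties. □

Now let $\mathscr B$ be the union of the sets of Lemma 3.4 for the $M$ given sequences. Obtain $C$ from $C_0$ by lowering the cost to $-2D$ at the goals of all complete words outside $\mathscr B$. Such words exist by Lemma 3.3, so these goals form $\mathscr R_{\rm opt}$.

Every move into $\mathscr R_{\rm opt}$ from outside is already downhill for $C_0$. So up to and including time $\sigma$, each algorithm behaves on $C$ as it does on $C_0$. Lemma 3.4 gives (ii). Truncated SA never leaves $\mathscr R_{\rm opt}$, so Lemma 3.3 gives (i). Adding $2D$ to all costs puts them into $\{0,\dots,m^d\}$. This proves Theorem 1. □

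For the upper bounds we need to restart the walker. Infinite thresholds alone do not suffice, because the cube is bipartite and the instance might control the parity of the walker. For $R\ge m^2$ and $i\in\{0,1\}$, the *restart of type $i$* consists of $R+1$ thresholds $\infty$, one threshold $0$, and $R+i$ thresholds $\infty$.

**Lemma 3.5.** *Let $C$ be solved by a temperature sequence of length $L$. Then one of the following holds.*

(a) *From every configuration, each restart visits $\mathscr R_{\rm opt}$ with probability at least $1/(16L)$.*

(b) *For each parity class there is a type of restart which, from every configuration, ends at each point of that class with probability at least $2^{-m}/(16L)$.*

*Proof.* Apart from $\pm1$, the eigenvalues of simple random walk on the cube have modulus at most $1-2/m$. So after $m^2$ or more steps, each point of the appropriate parity has probability at least $2^{-m}(2-2^me^{-2m})\ge2^{-m}$. If $|\mathscr R_{\rm opt}|\ge2^m/(8L)$, this gives (a), by looking at time $R$ or $R+1$.

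Otherwise let $\theta$ be the fraction of edges whose ends have different costs. SA agrees with simple random walk until such an edge is proposed. Hence
$$\tfrac12\le L\theta+(L+1)|\mathscr R_{\rm opt}|2^{-m},$$
and $\theta\ge1/(4L)$. One parity class $Q$ contains the cheaper end of at least half of these edges. In the step with threshold 0, an edge with its cheaper end in $Q$ is proposed with probability at least $\theta/4$. After that step the walker is in $Q$, whichever end it was at. The remaining $R+i$ steps, with the appropriate $i$, give (b). □

*Proof of Theorem 2.* In Fact 2.1, round each $U_k$ up to a multiple of $1/(4L)$. This changes each decision with probability at most $1/(4L)$. So the resulting *rounded SA* has $\Pr\{\sigma\le L\}\ge\frac14$ on every solved $C$, and its thresholds lie in a fixed set $\Theta$ of size at most $4L^2$.

A random *block* is formed as follows. Choose $i\in\{0,1\}$ and $k\in\{0,\dots,L\}$ uniformly. Take the restart of type $i$ with $R=m^2$, followed by independent rounded thresholds $T_k,\dots,T_{L-1}$. Each of our $M$ sequences consists of $J$ independent blocks and is padded at the end to a common length. Here
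$$J=\big\lceil A\,mL^4\varepsilon^{-1}\sqrt{2^m/M}\,\big\rceil$$
with a large absolute constant $A$. This gives the stated length. Functions satisfying Lemma 3.5(a) are served by any $J$ blocks, so we consider only those satisfying (b).

The key point is that the success of a block can be certified by a small part of $C$. Put $Z=\lceil\sqrt{M2^m}/16\rceil\le2^{m-4}$. Let $u_k(y)$ be the probability that rounded SA, started at $y$ at time $k$, visits $\mathscr R_{\rm opt}$ by time $L$. Put
$$\eta_k=\frac{L+1-k}{8(L+1)},\qquad G_k=\{y:u_k(y)\ge\eta_k\}.$$
The mean of $u_0$ is at least $\frac14$, so $|G_0|\ge2^m/8\ge2Z$. Let $k^*\le L$ be the last index with $|G_{k^*}|\ge2Z$. Choose a set $S_0\subset G_{k^*}$ of $Z$ points of equal parity, and put
$$S=S_0\cup G_{k^*+1}\cup\dots\cup G_L,\qquad\text{so that } |S|\le3LZ.$$
Start rounded SA in $S_0$ at time $k^*$. At its first exit from $S$, its remaining chance of success is at most $\eta_{k^*+1}$. So it reaches $\mathscr R_{\rm opt}$ by time $L$ without leaving $S$ with probability at least $\eta_{k^*}-\eta_{k^*+1}=1/(8(L+1))$.

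The *certificate* of $C$ consists of

- the index $k^*$ and the type $i^*$ that Lemma 3.5(b) assigns to the parity of $S_0$;
- the sets $S_0$, $S$ and $S\cap\mathscr R_{\rm opt}$;
- for every move from a point of $S$, the set of thresholds in $\Theta$ that accept it.

The number of certificates is at most
$$2(L+1)\big(4\cdot2^m(4L^2+1)^m\big)^{3LZ}=\exp O(mL^2Z).$$

Define the *value* $Y\in[0,1]$ of a block to be 0 unless $(i,k)=(i^*,k^*)$. In that case let $Y$ be the probability that its thresholds $T_k,\dots,T_{L-1}$ lead from a uniform point of $S_0$ to $\mathscr R_{\rm opt}$ without leaving $S$. The value depends on $C$ only through the certificate, and its mean is at least $\mu=1/(16(L+1)^2)$. By Lemma 3.5(b), from any configuration a block visits $\mathscr R_{\rm opt}$ with probability at least $YZ2^{-m}/(16L)$.

Call a sequence *poor* for a certificate if the values of its blocks sum to less than $\mu J/2$. By Chernoff's bound this has probability at most $e^{-\mu J/8}$. A sequence that is not poor has
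$$\Pr\{\sigma>K\}\le\exp\Big(-\frac{\mu JZ2^{-m}}{32L}\Big),\tag{3.8}$$
which is at most $\varepsilon/2$ for large $A$.

For a fixed certificate, the probability that at least $\varepsilon M/2$ sequences are poor is at most $2^Me^{-\varepsilon M\mu J/16}$. Now $\varepsilon M\mu J\ge AmL^2\sqrt{M2^m}/64$, while $M$ and $Z$ are at most $\sqrt{M2^m}$. So for large $A$ there is a list in which, for every certificate, fewer than $\varepsilon M/2$ sequences are poor. This list has the required property. □

*Proof of the Corollary.* For (a), repeat the last proof with $M=1$ and $Z=2^{m-4}$. Only $r$ certificates occur. Some $J=O(L^3\log(2r/\varepsilon))$ makes $re^{-\mu J/8}<1$ and makes (3.8) at most $\varepsilon$.

For (b), take $M=1$ in the proof of Theorem 1. The function $C_0$ does not depend on the threshold sequence. By Lemma 3.4, $C$ depends on it only through a subset of $\{0,\dots,K-1\}$. □

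*Proof of Theorem 3.* Circuits of size at most $N$ compute at most $2^{\mathrm{poly}(N)}$ functions. For $N=4,5,\dots$ and $4\le m\le N$, take the sequence of part (a) of the Corollary, with $\varepsilon=\frac12$, for those functions that are solved in $N$ steps. Round its thresholds down to integers. By its proof this sequence works from every starting configuration, so the concatenation of all these sequences is universal.

Next suppose that an explicit universal sequence exists. Apply Theorem 1 to its first $K=\lfloor2^{m/4}\rfloor$ terms, with $M=1$ and $\varepsilon=\frac12$. The table of the resulting function $C_m$ can be computed in time $2^{O(m)}$. Indeed, Lemma 3.1 uses only 4-wise independence, and the tree has fewer than $2^n$ nodes. So the addresses can be taken as the values of a polynomial of degree at most 3 over the field with $2^n$ elements. We try all such polynomials, test (A1)–(A3), and then compute $\mathscr B$ from (3.7).

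If $C_m$ has a circuit of size $N'$, then (i), (ii) and universality force $\max\{N',m^d\}^a>K$. Hence $N'\ge2^{\Omega(m)}$ for all large $m$. Consider the language of pairs $(y,j)$, with $y\in\{0,1\}^m$ and $j$ written with $m$ or $m+1$ bits, such that bit $j$ of $C_m(y)$ is 1. Since $C_m$ has $O(\log m)$ output bits, this language satisfies (H).

Conversely, assume (H). We use the following consequence of [9]. Given $N'$, one can list, in time polynomial in $N'$, a set of strings such that every circuit of size at most $N'$ that accepts at least $1/8$ of its inputs accepts a listed string.

Let $C$, $m$ and $N$ be as in the definition of universality. Choose a parity class such that SA succeeds with probability at least $\frac12$ from a uniform point of that class. Read a string $z$ of $2N^2$ bits as $N$ thresholds, each being the number of leading zeros in a group of $2N$ bits. Let $Y(z)$ be the probability that these thresholds lead from a uniform point of the chosen class to $\mathscr R_{\rm opt}$. For uniform $z$ they reproduce SA except with probability $N2^{-2N}\le1/16$. So $Y$ has mean at least $7/16$, and $Y(z)\ge\frac14$ for at least $3/16$ of all strings.

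By Hoeffding's inequality and a union bound, some fixed sample of $O(N^2)$ starts and proposal sequences estimates $Y(z)$ to within $1/16$ for all $z$. Build this sample and the minimum of $C$ into a circuit of size $\mathrm{poly}(N)$ that accepts $z$ when the estimate is at least $3/16$. It accepts at least $3/16$ of all strings, and only strings with $Y(z)\ge\frac18$. So a list computable from $N$ alone, in time $\mathrm{poly}(N)$, contains a string with $Y(z)\ge\frac18$.

Put the thresholds of each listed string of length $2N^2$ behind each of the two restarts with $R=N^2$, and concatenate the results. By Lemma 3.5, from any configuration this visits $\mathscr R_{\rm opt}$ with probability at least $1/(256N)$. Repeating it $256N$ times raises the probability above $\frac12$. The concatenation of these sequences for $N=4,5,\dots$ is explicit and universal. □

## 4. Concluding Remarks

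1. The functions of Theorem 1 are artificial, and the degree $d$ is large. The theorem limits what can be guaranteed for a threshold sequence. It does not contradict the experiments in [5] and [11]. By Fact 2.1, on average over any fixed distribution of instances some threshold sequence is still at least as good as SA.

2. The hard function need not be tailored to one sequence. Enumerate the computable threshold sequences and, in dimension $m$, apply Theorem 1 to the first $m$ of them. This gives one family of functions, minimized by SA in polynomial time, on which every computable sequence needs at least $2^{(1-\varepsilon)m/2}/\sqrt m$ steps, with probability close to 1, for all large $m$.

3. Our thresholds are nonnegative and fixed before the search begins. Rules that adapt the threshold to the observed costs can draw randomness from the proposals, and Theorem 1 does not cover them.

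4. The lower bounds hold both for visiting an optimum and for being there at the final time. The upper bounds are proved only for visiting, which suffices if the best configuration seen is stored.

*Open Problem:* Does Theorem 2 remain true, with some constant success probability, if both algorithms are required to be in $\mathscr R_{\rm opt}$ at their final time?

## References

1. L. Adleman, Two theorems on random polynomial time, Proc. 19th IEEE Symposium on Foundations of Computer Science, 1978, pp. 75–83.
2. D. Aldous, Minimization algorithms and random walk on the $d$-cube, Annals of Probability 11 (1983), 403–413.
3. I. Althöfer and K.-U. Koschnick, On the convergence of "Threshold Accepting", Applied Mathematics and Optimization 24 (1991), 183–195.
4. A. Blum, C. Dan, and S. Seddighin, Learning complexity of simulated annealing, arXiv:2003.02981, 2020.
5. G. Dueck and T. Scheuer, Threshold accepting: A general purpose optimization algorithm appearing superior to simulated annealing, Journal of Computational Physics 90 (1990), 161–175.
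6. A. Franz, K. H. Hoffmann, and P. Salamon, Best possible strategy for finding ground states, Physical Review Letters 86 (2001), 5219–5222.
7. B. Hajek and G. Sasaki, Simulated annealing—to cool or not, Systems & Control Letters 12 (1989), 443–447.
8. J. Horn, D. E. Goldberg, and K. Deb, Long path problems, Parallel Problem Solving from Nature III, Lecture Notes in Computer Science 866, Springer, 1994, pp. 149–158.
9. R. Impagliazzo and A. Wigderson, P = BPP if E requires exponential circuits: Derandomizing the XOR lemma, Proc. 29th ACM Symposium on Theory of Computing, 1997, pp. 220–229.
10. S. Kirkpatrick, C. D. Gelatt Jr., and M. P. Vecchi, Optimization by simulated annealing, Science 220 (1983), 671–680.
11. P. Moscato and J. F. Fontanari, Stochastic versus deterministic update in simulated annealing, Physics Letters A 146 (1990), 204–208.
12. I. Newman, Private vs. common random bits in communication complexity, Information Processing Letters 39 (1991), 67–71.
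13. N. Nisan and A. Wigderson, Hardness vs randomness, Journal of Computer and System Sciences 49 (1994), 149–167.
14. A. B. Owen and S. D. Tribble, A quasi-Monte Carlo Metropolis algorithm, Proceedings of the National Academy of Sciences USA 102 (2005), 8844–8849.
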